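# Uniqueness and Extremality of the 1-Cycle in Output Corridor Control of Positive Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade of $n\ge2$ stable first-order blocks is driven by positive impulses, and its output has to approach a given positive corridor. For three blocks with distinct poles, a train of equal, equidistant impulses (a 1-cycle) that spans the corridor is known to exist. It is proved here that, for every such cascade, the spanning 1-cycle exists and is unique. This settles a monotonicity problem posed by Medvedev and Proskurnikov. The period and weight of this cycle are shown to be the exact asymptotic upper bounds on the individual intervals and weights of every impulse train that maintains the corridor, periodic or not. Furthermore, under compact convex constraints on intervals and weights, the corridor can be maintained by some controller if and only if it can be maintained by a 1-cycle. For the usual upper and lower limits, this amounts to four scalar inequalities.

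## 1. Introduction

In many dosing tasks, the controlled variable need not be held at a setpoint. It suffices that it stays above an effective level and below a harmful one. This tolerance makes it possible to replace continuous actuation with occasional impulses. The designer then needs to know how rare and how large the impulses can be, and whether given limits on their size and timing are compatible with the corridor.

Pulse-modulated feedback computes each dose, and the time to the next one, from the measured output (Churilov et al., 2009). Its simplest stationary regime is the 1-cycle, in which all doses and all intervals are equal. Corridor control by means of a 1-cycle was proposed by Medvedev et al. (2024). For given modulation functions, 1-cycles in cascades of arbitrary order are studied by Proskurnikov et al. (2024). In pharmacokinetics, Hof and Bridge (2021) compute the regions of constant doses and intervals that respect a therapeutic range in transit compartment models.

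The closest earlier result is that of Medvedev and Proskurnikov (2026a). For a third-order cascade with distinct poles, they prove that every positive corridor is spanned by a 1-cycle. Uniqueness of this cycle hinges on a monotonicity property that they observe in simulations and leave open. For a first-order plant, the cycle is available in closed form (Medvedev and Proskurnikov, 2026b).

The closed loop also admits cycles of high multiplicity and chaos (Zhusubaliyev et al., 2012), and other controllers can generate arbitrary impulse trains. The results above do not tell whether an irregular train can succeed where all 1-cycles fail. Medvedev et al. (2023) give output estimates for aperiodic solutions of the third-order system, but their necessary and sufficient feasibility condition concerns 1-cycles only.

This paper makes three contributions, all for cascades of order $n\ge2$ with possibly repeated poles and positive impulses. First, the open monotonicity problem is solved, so the spanning 1-cycle is unique. Second, its period and weight are proved to bound, asymptotically, each interval and each dose of any train that maintains the corridor. Third, solvability under compact convex constraints, over all impulse trains, is reduced to solvability by a 1-cycle. The proofs use sign-counting methods from the theory of optimal quadrature, which are credited in Section 3.

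Section 2 states the problem, and Section 3 recalls the necessary background. The theorems are formulated in Section 4 and applied to a drug dosing model in Section 5. Section 6 contains the proofs.

## 2. Problem definition

The plant is a cascade of order $n\ge2$,

$$
\dot x_1=-a_1x_1+u,\qquad \dot x_i=b_{i-1}x_{i-1}-a_ix_i\quad(2\le i\le n),\qquad y=x_n. \tag{1}
$$

All $a_i$ and $b_i$ are positive, and the $a_i$ need not be distinct. In matrix form, $\dot x=Ax+Bu$, $y=Cx$. The transfer function is

$$
W(s)=\frac{K}{(s+a_1)\cdots(s+a_n)},\qquad K=b_1\cdots b_{n-1},\qquad W_0\triangleq W(0).
$$

A *regimen* is a sequence of pairs $(T_k,\lambda_k)\in(0,\infty)^2$, $k\ge0$, such that the instants $t_0=0$, $t_{k+1}=t_k+T_k$ tend to infinity. It defines the input $u=\sum_k\lambda_k\delta_{t_k}$, where $\delta_s$ is the unit impulse at $s$. Given $0<y^*_{\min}<y^*_{\max}$, a regimen is *admissible* if

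$$
y^*_{\min}\le\liminf_{t\to\infty}y(t)\le\limsup_{t\to\infty}y(t)\le y^*_{\max}. \tag{2}
$$

Since $A$ is Hurwitz, admissibility of a given regimen does not depend on the initial state.

One way to generate a regimen is the pulse-modulated feedback

$$
T_k=\Phi(y(t_k)),\qquad \lambda_k=F(y(t_k)). \tag{3}
$$

The permitted pairs $(T_k,\lambda_k)$ form a set $\Omega\subset(0,\infty)^2$, usually the rectangle

$$
\Omega=[\Phi_1,\Phi_2]\times[F_1,F_2]. \tag{4}
$$

**Constrained output corridor problem:** Given plant (1), the corridor, and $\Omega$, decide whether an admissible regimen with values in $\Omega$ exists. If it does, find modulation functions in (3) that generate one.

## 3. Background

**1-cycles and their outputs:** Under (3), the states $X_k=x(t_k^-)$ obey

$$
X_{k+1}=Q(X_k),\qquad Q(\xi)=e^{A\Phi(C\xi)}\big(\xi+F(C\xi)B\big).
$$

A 1-cycle with parameters $(T,\lambda)$ is the periodic solution with $(T_k,\lambda_k)\equiv(T,\lambda)$. It corresponds to $X=\lambda(e^{-AT}-I)^{-1}B$, which is a fixed point of $Q$ whenever $\Phi(CX)=T$ and $F(CX)=\lambda$.

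Let $g(t)=Ce^{At}B$ for $t\ge0$ and $g(t)=0$ for $t<0$. The output of the 1-cycle is $\lambda z(t,T)$, where

$$
z(t,T)=\sum_{k\in\mathbb Z}g(t+kT).
$$

For $0\le t\le T$, this equals $Ce^{At}(I-e^{AT})^{-1}B$. Denote the extreme values of $z(\cdot,T)$ by $z_{\min}(T)$ and $z_{\max}(T)$. The parameters of the admissible 1-cycles form the set

$$
\mathcal D=\{(T,\lambda):\ T>0,\ \lambda_-(T)\le\lambda\le\lambda_+(T)\},
$$

$$
\lambda_-(T)\triangleq\frac{y^*_{\min}}{z_{\min}(T)},\qquad \lambda_+(T)\triangleq\frac{y^*_{\max}}{z_{\max}(T)};
$$

cf. Medvedev et al. (2023, Lemma 2).

**The design equation:** A 1-cycle *spans* the corridor if the extreme values of its output are $y^*_{\min}$ and $y^*_{\max}$. With $\Delta\triangleq z_{\max}-z_{\min}$, this is equivalent to

$$
\Psi(T)\triangleq\frac{z_{\max}(T)}{\Delta(T)}=\frac{y^*_{\max}}{y^*_{\max}-y^*_{\min}},\qquad \lambda=\lambda_+(T). \tag{5}
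$$

Theorem 3 of Medvedev and Proskurnikov (2026a) states that (5) has a solution when $n=3$ and the poles are distinct. Their Remark 4 poses the problem of proving that $z_{\max}$ decreases, $\Delta$ increases, and hence $\Psi$ decreases.

**Sign changes and quadrature:** Convolution with $g$ does not increase the number of sign changes of a periodic function (Mairhuber et al., 1959). This property underlies the optimality of the rectangle quadrature rule on periodic function classes. See Zhensykbaev (1981) and Babenko (1987) for classes defined by derivatives, Chahkiev (1985) for differential operators with real spectrum, and Nguyen Thi Thieu Hoa (1987) for variation diminishing kernels.

Proposition 2 below is a one-sided version of these results. It serves as a tool and is not claimed as a contribution. Its proof compares an extremal function with its shift by the smallest gap between knots, a device taken from that literature (Zhensykbaev, 1981; Pinkus, 1979). Proposition 1 is analogous to the maximal mass and separation theorems for Chebyshev systems (Karlin and Studden, 1966), with the corridor in place of the moment constraints.

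## 4. Main results

All three theorems concern plant (1) with $n\ge2$ and an arbitrary corridor $0<y^*_{\min}<y^*_{\max}$. The first one solves the open problem for every such order.

**Theorem 1.** *The functions $z_{\min}$ and $z_{\max}$ are strictly decreasing on $(0,\infty)$. Their difference $\Delta$ increases strictly from $0$ to $\max g$. The function $\Psi$ is a strictly decreasing continuous bijection of $(0,\infty)$ onto $(1,\infty)$.*

*Consequently, exactly one pair $(T^*,\lambda^*)$ defines a 1-cycle that spans the corridor. An admissible 1-cycle of period $T$ exists if and only if $T\le T^*$.*

The next theorem shows that this pair limits what any impulsive controller can do. No periodicity or feedback structure is assumed.

**Theorem 2.** *Every admissible regimen satisfies*

$$
\limsup_{k\to\infty}T_k\le T^*,\qquad \limsup_{k\to\infty}\lambda_k\le\lambda^*. \tag{6}
$$

*Both bounds are attained by the spanning 1-cycle.*

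The bounds apply to individual intervals and doses. A recurring pause of a fixed length exceeding $T^*$ cannot be compensated for by any choice of the other impulses. The same is true of a recurring dose of a fixed size exceeding $\lambda^*$.

The last theorem solves the problem stated in Section 2.

**Theorem 3.** *The set $\mathcal D$ is convex. For every admissible regimen, it contains all limit points in $(0,\infty)^2$ of the means $N^{-1}\sum_{k<N}(T_k,\lambda_k)$, $N\to\infty$. For a compact convex set $\Omega\subset(0,\infty)^2$, the following are equivalent:*

*(i) some regimen with values in $\Omega$ is admissible;*

*(ii) $\Omega\cap\mathcal D\ne\emptyset$;*

*(iii) there is a continuous pair $(\Phi,F)$ with values in $\Omega$ such that (2) holds for every solution of (1), (3).*

*For rectangle (4), these statements hold if and only if*

$$
\Phi_1\le T^*,\qquad F_1\le\lambda^*,\qquad F_2\,z_{\min}(\Phi_1)\ge y^*_{\min},\qquad F_1\,z_{\max}(\Phi_2)\le y^*_{\max}. \tag{7}
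$$

The proofs are given in Section 6. Theorems 1 and 2 rest on one comparison. If an output stays strictly inside the range of a 1-cycle, the difference of the two outputs changes sign at least twice per period of the cycle. The difference of the inputs must then do the same. This is impossible if one impulse of the cycle is outweighed, or if no input separates two of its impulses. To obtain the growth of $\Delta$, the comparison is applied to an auxiliary input that combines impulses with a continuous infusion.

**Remark 1.** Constant modulation functions suffice in (iii), but nonconstant ones can be used too. Let $(T,\lambda)\in\Omega\cap\mathcal D$. Let $(\Phi,F)$ take values in $\Omega$, have Lipschitz constant $L$, and equal $(T,\lambda)$ at $CX$. Choose a norm in which $\|e^{At}\|\le e^{-\rho t}$ for some $\rho>0$. Every sequence $X_k$ enters an invariant ball that does not depend on $L$. On this ball, $Q$ has Lipschitz constant at most $e^{-\rho\Phi_1}+O(L)$, where $\Phi_1$ is the shortest interval allowed by $\Omega$. Hence, for small $L$, all sequences $X_k$ converge exponentially to $X$.

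**Remark 2.** Every admissible periodic regimen other than the spanning 1-cycle has mean interval strictly less than $T^*$. Indeed, if its mean interval is at least $T^*$, then $T_k\equiv T^*$ by (6). Its mean dose is then $\lambda^*$ by Theorem 3, and (6) gives $\lambda_k\equiv\lambda^*$.

**Remark 3.** Theorem 2 does not extend to all stable positive plants. Take two parallel compartments, $g(t)=e^{-t}+e^{-2t}$. With $p=e^{-T^*}$, the spanning 1-cycle satisfies $y^*_{\min}/y^*_{\max}=p(1+2p)/(2+p)$. A pause of length $T^*$ in a constant infusion that holds $y$ at $y^*_{\max}$ lowers the output only by the factor $p(2+p)/3$. This factor is strictly larger, since $(2+p)^2-3(1+2p)=(1-p)^2>0$. Thus a 1-cycle with a sufficiently short period and peak $y^*_{\max}$ remains admissible when impulses are deleted to create widely separated pauses of a fixed length slightly above $T^*$.

## 5. Model feasibility analysis

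### 5.1 Dependence on the patient parameters

The atracurium model of da Silva et al. (2012) consists of a linear block followed by a Hill function,

$$
W(s)=\frac{40\alpha^3}{(s+\alpha)(s+4\alpha)(s+10\alpha)},\qquad
\varphi(y)=\frac{100\,C_{50}^\gamma}{C_{50}^\gamma+y^\gamma}.
$$

The constant $C_{50}$ is fixed, whereas $\alpha,\gamma>0$ depend on the patient. The requirement $2\le\varphi(y)\le10$ is the corridor with $y^*_{\min}=C_{50}\,9^{1/\gamma}$ and $y^*_{\max}=C_{50}\,49^{1/\gamma}$.

In a cohort of 48 models, Medvedev and Proskurnikov (2026a) found that excessive values of $(T^*,\lambda^*)$ occur at low $\gamma$. Theorem 1 shows that the dependence is monotone over the whole parameter range.

**Corollary 1.** *For this model, $T^*=\vartheta(\gamma)/\alpha$ and $\lambda^*=\Lambda(\gamma)/\alpha$, where $\vartheta$ and $\Lambda$ are strictly decreasing and do not depend on $\alpha$.*

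*Proof.* Let $z^\circ$ be the function $z$ for $\alpha=1$. Then $z(t,T)=\alpha z^\circ(\alpha t,\alpha T)$, so $\vartheta=\alpha T^*$ solves

$$
z^\circ_{\min}(\vartheta)/z^\circ_{\max}(\vartheta)=(9/49)^{1/\gamma}.
$$

The left side strictly decreases in $\vartheta$ by Theorem 1, and the right side strictly increases in $\gamma$. Hence $\vartheta$ strictly decreases. So does $\Lambda(\gamma)=C_{50}\,49^{1/\gamma}/z^\circ_{\max}(\vartheta(\gamma))$, whose numerator decreases and whose denominator increases. ∎

### 5.2 An exact feasibility test

Medvedev and Proskurnikov (2026a) assess a model by checking whether $(T^*,\lambda^*)$ lies within clinical limits. Theorem 3 decides whether *any* regimen within those limits maintains the corridor.

**Step 1:** Convert the desired range of the effect into a corridor for $y$.

**Step 2:** Find the unique solution $(T^*,\lambda^*)$ of (5), for instance by bisection.

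**Step 3:** Check (7) for the clinical limits $\Phi_1,\Phi_2,F_1,F_2$.

If (7) holds, Section 6.4 supplies suitable dosing parameters. If it fails, no impulsive controller obeying the limits can maintain the corridor, even with full knowledge of the state.

## 6. Proofs of the main results

Inputs are treated as measures on $\mathbb R$, with $(g*u)(t)=\int g(t-s)\,du(s)$. A function is identified with the measure of which it is the density. Write $\check f(t)=f(-t)$, and let $e_a(t)=e^{-at}$ for $t\ge0$ and $e_a(t)=0$ otherwise.

### 6.1 Technical lemmas

The function $g=K\,e_{a_1}*\dots*e_{a_n}$ is continuous on $\mathbb R$, is positive and analytic on $(0,\infty)$, and decays exponentially. It is log-concave, since convolution preserves log-concavity (Ibragimov, 1956). By analyticity, it is not constant on any subinterval of $(0,\infty)$. Hence it increases strictly on some interval $[0,t_*]$ and decreases strictly on $[t_*,\infty)$.

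**Lemma 1.** *The functions $z_{\min}$ and $z_{\max}$ are continuous and strictly decreasing, and $0<z_{\min}<z_{\max}$. As $T\to0$, both equal $W_0/T+O(T^{n-1})$. As $T\to\infty$, $z_{\min}\to0$ and $z_{\max}\to g(t_*)$.*

*Proof.* The two functions are the extreme values over $|\theta|\le1/2$ of

$$
z(t_*+\theta T,T)=\sum_{k\in\mathbb Z}g\big(t_*+(k+\theta)T\big),
$$

which is continuous in $(\theta,T)$. Each term is nonincreasing in $T$, and the term with $k=1$ is positive and strictly decreasing. This gives continuity, positivity, and strict monotonicity.

As $T\to\infty$, the sum over $k\ne0$ tends to zero uniformly in $\theta$. For $T\ge2t_*$, the remaining term has extreme values $0$ and $g(t_*)$.

Finally,

$$
z(t,T)=\frac1T\sum_{k\in\mathbb Z}W(2\pi ik/T)\,e^{2\pi ikt/T},
$$

and $0<|W(i\omega)|\le K|\omega|^{-n}$ for $\omega\ne0$. Thus $z(\cdot,T)$ is nonconstant and equals $W_0/T+O(T^{n-1})$ uniformly in $t$. ∎

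The next two lemmas are classical, and their proofs are included for completeness. In both, all functions and measures have a fixed period $P$.

Let $S(f)$ be the supremum of the numbers $2N$ such that $f$ takes strictly alternating signs at some points $r_1<\dots<r_{2N}<r_1+P$. Set $S(f)=0$ if there are no such points. For real-analytic $f\not\equiv0$, let $Z(f)$ be the number of zeros per period, counted with multiplicity. Then $S(f)\le Z(f)$. The positive and negative parts of a signed measure $\mu$ are denoted by $\mu^+$ and $\mu^-$.

**Lemma 2.** *(a) Convolution of a bounded Borel function with $e_a$ or $\check e_a$, $a>0$, does not increase $S$. The same therefore holds for $g$ and $\check g$.*

*(b) If $S(g*\mu)\ge2N>0$, then a period can be split into $2N$ consecutive intervals such that $\mu^+$ has positive mass on each odd-numbered interval and $\mu^-$ on each even-numbered one.*

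*Proof.* For $f=e_a*\mu$ and $s<t$,

$$
e^{at}f(t)-e^{as}f(s)=\int_{(s,t]}e^{ar}\,d\mu(r).
$$

If $f(s)<0<f(t)$, then $\mu^+((s,t])>0$. If $\mu$ has a density, this density is positive somewhere in $(s,t)$. The opposite signs are treated in the same way. This proves (a) for $e_a$, and reflection gives it for $\check e_a$.

In case (b), part (a) yields $S(e_{a_1}*\mu)\ge2N$. Apply the identity between successive alternation points, starting at a negative one. ∎

Multiple zeros will be counted after smoothing with the even probability density

$$
H_\sigma(t)=\frac1{2\sigma\cosh(\pi t/(2\sigma))},\qquad\sigma>0.
$$

Its Fourier transform is

$$
\frac1{\cosh\sigma\omega}=\prod_{j\ge1}\Big(1+\frac{\omega^2}{\omega_j^2}\Big)^{-1},\qquad \omega_j=\frac{(2j-1)\pi}{2\sigma}.
$$

**Lemma 3.** *If $h\not\equiv0$ is continuous, then $f=H_\sigma*h$ is real-analytic, $f\not\equiv0$, and $Z(f)\le S(h)$.*

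*Proof.* The first two claims hold because the Fourier transform of $H_\sigma$ decays exponentially and has no real zeros. Put

$$
f_p=\prod_{j\le p}\Big(1-\omega_j^{-2}\frac{d^2}{dt^2}\Big)f.
$$

The probability densities $\omega_j^2\,e_{\omega_j}*\check e_{\omega_j}$ have zero means and summable variances. Convolving $h$ successively with those having $j>p$ therefore gives a sequence that converges uniformly to $f_p$. Strict alternation at finitely many points persists under uniform approximation, so $S(f_p)\le S(h)$ by Lemma 2(a).

Let $Z_r$ count zeros with multiplicities truncated at $r$. Consider a periodic analytic function $\psi\not\equiv0$ and $\psi_1=\dot\psi+a\psi$ with real $a\ne0$. Then $\psi_1\not\equiv0$. Each zero of $\psi$ loses one unit of multiplicity in $\psi_1$. Since $e^{at}\psi_1$ is the derivative of $e^{at}\psi$, the function $\psi_1$ also changes sign strictly between any two adjacent zeros of $\psi$. Hence

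$$
Z_r(\psi)\le Z_{r-1}(\psi_1)\quad(r\ge2),\qquad Z_1(\psi)\le S(\psi_1).
$$

Applying this to the $2p$ first-order factors that define $f_p$ gives $Z_{2p}(f)\le S(f_p)$. For large $p$, the left side equals $Z(f)$. ∎

Aperiodic inputs are reduced to periodic ones as follows. For $b\in\mathbb R$ and $1\le R\le\ell\le P$, let $\chi_{b,\ell}$ be the continuous function that vanishes outside $(b,b+\ell+R)$, equals $1$ on $[b+R,b+\ell]$, and is affine on the two remaining intervals. Let $\operatorname{Per}$ denote the sum of all translates by integer multiples of $P$. Note that $\operatorname{Per}\chi_{b,P}\equiv1$.

**Lemma 4.** *Let $u$ be a nonnegative measure with bounded output $y=g*u$. Then $M=\sup_tu([t,t+1])$ is finite, and for $\chi=\chi_{b,\ell}$,*

$$
\big|g*\operatorname{Per}(\chi u)-\operatorname{Per}(\chi y)\big|\le\kappa M/R,
$$

*where $\kappa$ depends only on $g$.*

*Proof.* Finiteness of $M$ follows from $y(t+2)\ge u([t,t+1])\min_{[1,2]}g$. At the point $t$, the difference to be estimated equals

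$$
\sum_{m\in\mathbb Z}\int g(t+mP-s)\big(\chi(s)-\chi(t+mP)\big)\,du(s).
$$

If $t+mP-s\in[j,j+1]$, the modulus of the second factor is at most $\int_{t-j-1}^{t}|\dot\chi(r+mP)|\,dr$. Since $\operatorname{Per}|\dot\chi|\le2/R$ almost everywhere, these bounds sum over $m$ to at most $2(j+1)/R$. Thus one can take $\kappa=2\sum_{j\ge0}(j+1)\max_{[j,j+1]}g$. ∎

### 6.2 Proofs of Theorems 1 and 2

**Proposition 1.** *Let $u$ be a nonnegative measure with bounded output $y=g*u$, and let $T,\lambda>0$ satisfy*

$$
\lambda z_{\min}(T)<\liminf_{t\to\infty}y(t)\le\limsup_{t\to\infty}y(t)<\lambda z_{\max}(T).
$$

*Then $u(\{s\})<\lambda$ and $u((s,s+T))>0$ for all sufficiently large $s$.*

*Proof.* Choose $\eta>0$ and $t^\circ$ such that

$$
\lambda z_{\min}(T)+\eta\le y(t)\le\lambda z_{\max}(T)-\eta\qquad(t\ge t^\circ).
$$

Choose $R\ge1$ with $\kappa M/R<\eta$, and an integer $N$ with $P=NT\ge R+T$. For $s\ge t^\circ+R$, put $\chi=\chi_{s-R,P}$ and $v=\operatorname{Per}(\chi u)$.

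On $[s,s+T]$, the function $\chi$ equals $1$ and its other translates vanish. Hence $v=u$ on this interval. Each value of $\operatorname{Per}(\chi y)$ is a convex combination of values of $y$ on $[t^\circ,\infty)$. By Lemma 4,

$$
\lambda z_{\min}(T)<g*v<\lambda z_{\max}(T)\quad\text{on }\mathbb R.
$$

Consider the $P$-periodic measure $\mu=\lambda\sum_{k\in\mathbb Z}\delta_{s+kT}-v$. Its output $\lambda z(\cdot-s,T)-g*v$ is positive where $z(\cdot-s,T)$ is maximal and negative where it is minimal. Therefore $S(g*\mu)\ge2N$.

Take the intervals of Lemma 2(b) and extend them periodically. The measure $\mu^+$ is concentrated on the points $s+kT$, of which there are only $N$ per period. It has positive mass on each of the $N$ odd intervals of a period. Hence every point $s+kT$ carries positive mass of $\mu^+$, and these points lie one in each odd interval.

In particular, $\mu(\{s\})>0$, that is, $u(\{s\})<\lambda$. Moreover, $s$ and $s+T$ lie in successive odd intervals. The even interval between them is contained in $(s,s+T)$ and carries positive mass of $\mu^-\le v$. Thus $u((s,s+T))>0$. ∎

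**Proof of Theorem 1.** Suppose that $T<T'$ but $\Delta(T')\le\Delta(T)$. An input contradicting Proposition 1 will be constructed.

Let $m$ and $m'$ be the values of $(z_{\min}+z_{\max})/2$ at $T$ and $T'$, respectively. By Lemma 1, $m>m'$. Put $r=\Delta(T')/2>0$ and $\zeta=z(\cdot,T')-m'$, so that $|\zeta|\le r$. Choose a real $T'$-periodic trigonometric polynomial $p$ with $|p-\zeta|\le r/4$. The bounded function $w=K^{-1}\prod_i(d/dt+a_i)\,p$ satisfies $g*w=p$. Define

$$
u=(1+\varepsilon)\sum_{k\in\mathbb Z}\delta_{kT'}+\Big(\frac{m-(1+\varepsilon)m'}{W_0}-2\varepsilon w(t)\Big)dt.
$$

Because $m>m'$, this measure is nonnegative for sufficiently small $\varepsilon\in(0,1)$. Its output is

$$
y=m+(1-\varepsilon)\zeta+2\varepsilon(\zeta-p),
$$

whence

$$
\sup|y-m|\le(1-\varepsilon/2)\,r<\Delta(T)/2.
$$

Proposition 1 thus applies with period $T$ and weight $\lambda=1$. At $s=kT'$ with $k$ large, it gives $1+\varepsilon<1$, a contradiction. Therefore $\Delta$ is strictly increasing.

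By Lemma 1, the limits of $\Delta$ at $0$ and $\infty$ are $0$ and $g(t_*)$. The function $\Psi=z_{\max}/\Delta$ is continuous and strictly decreasing, with limits $\infty$ and $1$. Hence (5) has exactly one solution $(T^*,\lambda^*)$.

Since $z_{\min}/z_{\max}=1-1/\Psi$ is strictly decreasing,

$$
\lambda_-(T)<\lambda_+(T)\ \text{ for }T<T^*,\qquad
\lambda_\pm(T^*)=\lambda^*,\qquad
\lambda_-(T)>\lambda_+(T)\ \text{ for }T>T^*. \tag{8}
$$

This proves the last assertion. ∎

**Proof of Theorem 2.** Take the zero initial state. The output $y=g*u$ of an admissible regimen is then bounded on $\mathbb R$. For $T>T^*$, use (8) to choose $\lambda\in(\lambda_+(T),\lambda_-(T))$. Then

$$
\lambda z_{\min}(T)<y^*_{\min}<y^*_{\max}<\lambda z_{\max}(T).
$$

Proposition 1 with $s=t_k$ gives $\lambda_k<\lambda$ and $T_k<T$ for all large $k$. As $T\downarrow T^*$, one has $\lambda\to\lambda^*$, and (6) follows. The constant regimen $(T^*,\lambda^*)$ gives equality. ∎

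### 6.3 Averaging of periodic regimens

**Proposition 2.** *Let $v$ be a $P$-periodic train with at most $N$ impulses per period, whose weights are positive and sum to $N\lambda>0$. Then*

$$
\min(g*v)\le\lambda z_{\min}(P/N),\qquad \max(g*v)\ge\lambda z_{\max}(P/N).
$$

*Proof.* Fix $\sigma>0$ and $\beta\ne0$. Put $q=H_\sigma*g$ and $\Theta(x)=e^{\beta x}$, so that $\Theta'$ is strictly increasing. The Fourier transform of $q$ has no real zeros, and $\int q=W_0$. By Lemmas 2 and 3,

$$
S(q*\mu)\le S(g*\mu),\qquad Z(\check q*h)\le S(h) \tag{9}
$$

for periodic measures $\mu$ and continuous periodic functions $h\not\equiv0$. Consider the functional

$$
J(v)=\int_0^P\Theta\big((q*v)(t)\big)\,dt.
$$

The trains in question are parametrized by $N$ points on a circle and $N$ nonnegative weights with sum $N\lambda$. This set is compact, and $J$ depends smoothly on the parameters. In Steps 1–3, $v$ denotes a minimizer. It will be shown to consist of $N$ equal, equidistant impulses per period.

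*Step 1: the minimizer has exactly $N$ impulses.* Let $y=q*v$ and $f=\check q*\Theta'(y)$. The function $y$ is positive. It is nonconstant, because convolution with $q$ is injective on periodic measures. The derivative of $J$ in the direction of a periodic measure $\mu$ is $\int_{[0,P)}f\,d\mu$.

Let $s_j$, $j\in\mathbb Z$, be the distinct instants that carry positive weight, in increasing order. Varying the weights and the instants gives

$$
f(s_j)=c,\qquad \dot f(s_j)=0 \tag{10}
$$

for a constant $c$. Let $\bar v$ be the constant density with the same mass per period as $v$, and let $\bar y=q*\bar v$, which is the mean of $y$. Then

$$
\int_{[0,P)}f\,d(\bar v-v)=\int_0^P\big(\Theta'(y)-\Theta'(\bar y)\big)(\bar y-y)\,dt<0.
$$

So the mean of $f$ is less than $c$, and $f(s)<c$ for some $s$. If there were fewer than $N$ impulses per period, moving a small weight from $s_1$ to $s$ would decrease $J$. Hence $s_{j+N}=s_j+P$.

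*Step 2: $f<c$ except at the points $s_j$.* One has $f-c=\check q*h$ with the nonconstant function $h=\Theta'(y)-c/W_0$. If $h$ changes sign, it has the same sign as $y-y_0$ for some $y_0>0$. Now $y-y_0=q*(v-y_0/W_0)$, and the positive part of $v-y_0/W_0$ is concentrated on $N$ points per period. Lemma 2(b) and (9) give $S(h)\le2N$. This bound also holds if $h$ does not change sign. Hence $Z(f-c)\le2N$.

By (10), the points $s_j$ are then the only zeros of $f-c$, and each is exactly double. Thus $f-c$ does not change sign, and it is negative somewhere by Step 1.

*Step 3: the minimizer is uniform.* Let $d=\min_j(s_{j+1}-s_j)$, and let $v_d$ be $v$ delayed by $d$. Suppose $v_d\ne v$. These two trains share at least one instant per period, so $v-v_d$ is concentrated on at most $2N-1$ points per period. By Lemma 2(b) and (9), the nonzero function $y-y(\cdot-d)$ satisfies $S<2N$. It has the same sign as $\Theta'(y)-\Theta'(y(\cdot-d))$. Another application of (9) gives

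$$
Z(\tilde f)<2N,\qquad \tilde f\triangleq f-f(\cdot-d). \tag{11}
$$

Call an index $j$ *short* if $s_{j+1}-s_j=d$, and *long* otherwise. If $j$ is short, then $s_{j+1}$ is a multiple zero of $\tilde f$ by (10). If all indices are short, this contradicts (11). If $j$ is long, Step 2 yields

$$
\tilde f(s_j+d)<0<\tilde f(s_{j+1}).
$$

Let $i<j$ be successive long indices. On $(s_{i+1},s_j+d)$, the function $\tilde f$ passes from a positive value to a negative one, so the total multiplicity of its zeros there is odd. This interval contains the $j-i-1$ multiple zeros $s_{i+2},\dots,s_j$. The total is therefore at least $2(j-i)-1$. One more zero lies in $(s_j+d,s_{j+1})$, which gives at least $2(j-i)$ zeros in $(s_{i+1},s_{j+1})$. Summing over a period gives $Z(\tilde f)\ge2N$, again contradicting (11).

Thus $v_d=v$. Since $s_j<s_j+d\le s_{j+1}$, it follows that all gaps equal $d=P/N$ and all weights equal $\lambda$.

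*Step 4: passage to the limit.* The functional $J$ is invariant under time shifts, so every uniform train with $N$ impulses is a minimizer. Let $v$ now be an arbitrary train as in the statement. Letting $\sigma\to0$ gives

$$
\int_0^Pe^{\beta(g*v)(t)}\,dt\ge\int_0^Pe^{\beta\lambda z(t,P/N)}\,dt.
$$

Take logarithms, divide by $|\beta|$, and let $\beta\to-\infty$ and $\beta\to+\infty$. ∎

### 6.4 Proof of Theorem 3

*Limit points of the means.* Let $u$ be the input of an admissible regimen, and let $y=g*u$. Suppose that the means converge to $(T,\lambda)\in(0,\infty)^2$ along a subsequence of values of $N$. Fix $\eta>0$. Choose $b\ge0$ such that $y$ is within distance $\eta$ of the corridor on $[b,\infty)$, and choose $R\ge1$ with $\kappa M/R\le\eta$.

For large $N$, put $P=t_N-b-R$ and $v=\operatorname{Per}(\chi_{b,P}\,u)$. The cutoff vanishes outside $(b,t_N)$, so $v$ has at most $N$ impulses per period. Their total weight is $\sum_{k<N}\lambda_k+O(1)$ as $N\to\infty$. By Lemma 4, $g*v$ is within distance $2\eta$ of the corridor. Proposition 2 and the continuity of $z_{\min}$ and $z_{\max}$ give, in the limit,

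$$
\lambda z_{\min}(T)\ge y^*_{\min}-2\eta,\qquad \lambda z_{\max}(T)\le y^*_{\max}+2\eta.
$$

Since $\eta$ is arbitrary, $(T,\lambda)\in\mathcal D$.

*Convexity.* Let $(T^{(i)},\lambda^{(i)})\in\mathcal D$ and $\theta_i>0$ for $i=1,2$, with $\theta_1+\theta_2=1$. Put

$$
u_i=\lambda^{(i)}\sum_{k\in\mathbb Z}\delta_{kT^{(i)}},\qquad \ell_i=N\theta_iT^{(i)},\qquad P=\ell_1+\ell_2.
$$

For fixed $R$ and large $N$, consider

$$
v=\operatorname{Per}\big(\chi_{0,\ell_1}u_1+\chi_{\ell_1,\ell_2}u_2\big).
$$

The two cutoffs add up to $\chi_{0,P}$, and both outputs $g*u_i$ lie in the corridor. By Lemma 4, $g*v$ is within $O(1/R)$ of the corridor, uniformly in $N$. The train $v$ has at most $N+O(1)$ impulses per period, of total weight $N\sum_i\theta_i\lambda^{(i)}+O(1)$. Apply Proposition 2, let $N\to\infty$, and then let $R\to\infty$. This gives $\sum_i\theta_i(T^{(i)},\lambda^{(i)})\in\mathcal D$.

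*Equivalence of (i)–(iii).* Under (i), the means belong to the compact convex set $\Omega$. They have a limit point, which lies in $\Omega\cap\mathcal D$. Under (ii), take $(T,\lambda)\in\Omega\cap\mathcal D$ and set $\Phi\equiv T$, $F\equiv\lambda$. Since $A$ is Hurwitz, every solution converges to the corresponding 1-cycle, which gives (iii). Clearly, (iii) implies (i).

*The rectangle.* By Lemma 1, the functions $\lambda_\pm$ are continuous, strictly increasing, and tend to zero as $T\to0$. The last two inequalities in (7) read $F_2\ge\lambda_-(\Phi_1)$ and $F_1\le\lambda_+(\Phi_2)$.

If $(T,\lambda)\in\Omega\cap\mathcal D$, then (8) gives $\Phi_1\le T\le T^*$. Furthermore,

$$
F_2\ge\lambda\ge\lambda_-(T)\ge\lambda_-(\Phi_1),\qquad
F_1\le\lambda\le\lambda_+(T)\le\min\{\lambda^*,\lambda_+(\Phi_2)\}.
$$

This is (7).

Conversely, assume (7). The equation $\lambda_+(\hat T)=F_1$ has a solution $\hat T\le\min\{T^*,\Phi_2\}$. If $\hat T\ge\Phi_1$, then $(\hat T,F_1)\in\Omega\cap\mathcal D$ by (8). Otherwise, $F_1<\lambda_+(\Phi_1)$. Also, $\lambda_-(\Phi_1)\le\lambda_+(\Phi_1)$ because $\Phi_1\le T^*$. In this case,

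$$
\big(\Phi_1,\ \max\{F_1,\lambda_-(\Phi_1)\}\big)\in\Omega\cap\mathcal D. \qquad\blacksquare
$$

## Conclusions

For a cascade of two or more stable first-order blocks, every positive output corridor is spanned by exactly one 1-cycle. Its period and weight are the largest interval and the largest dose that any admissible train of positive impulses can use asymptotically. Under compact convex constraints, irregular regimens do not enlarge the class of solvable corridor problems, and for upper and lower limits solvability is decided by four inequalities. These results concern the steady state of a known plant. Constraints during the transient and model uncertainty are not addressed.

## References

Babenko, V.F. (1987). Approximations, widths and best quadrature formulae for classes of periodic functions with rearrangement invariant sets of derivatives. *Analysis Mathematica*, 13.

Chahkiev, M.A. (1985). Linear differential operators with real spectrum, and optimal quadrature formulas. *Math. USSR-Izvestiya*, 25(2), 391–417.

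Churilov, A., Medvedev, A., and Shepeljavyi, A. (2009). Mathematical model of non-basal testosterone regulation in the male by pulse modulated feedback. *Automatica*, 45(1), 78–85.

da Silva, M.M., Wigren, T., and Mendonça, T. (2012). Nonlinear identification of a minimal neuromuscular blockade model in anesthesia. *IEEE Trans. Control Systems Technology*, 20(1), 181–188.

Hof, F. and Bridge, L.J. (2021). Exact solutions and equi-dosing regimen regions for multi-dose pharmacokinetics models with transit compartments. *J. Pharmacokinetics and Pharmacodynamics*, 48.

Ibragimov, I.A. (1956). On the composition of unimodal distributions. *Theory Probab. Appl.*, 1(2), 255–260.

Karlin, S. and Studden, W.J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York.

Mairhuber, J.C., Schoenberg, I.J., and Williamson, R.E. (1959). On variation diminishing transformations on the circle. *Rend. Circ. Mat. Palermo*, 8, 241–270.

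Medvedev, A. and Proskurnikov, A.V. (2026a). Solvability of the output corridor control problem by pulse-modulated feedback. arXiv:2601.12210.

Medvedev, A. and Proskurnikov, A.V. (2026b). Output corridor impulsive control of first-order continuous system with non-local attractivity analysis. arXiv:2604.01959.

Medvedev, A., Proskurnikov, A.V., and Zhusubaliyev, Z.T. (2023). Impulsive feedback control for dosing applications. arXiv:2311.06087.

Medvedev, A., Proskurnikov, A.V., and Zhusubaliyev, Z.T. (2024). Output corridor control via design of impulsive Goodwin's oscillator. In *American Control Conference*, 5419–5424.

Nguyen Thi Thieu Hoa (1987). Best quadrature formulas and methods of reconstructing functions defined by variation diminishing kernels. *Math. USSR-Sbornik*, 58(1), 101–117.

Pinkus, A. (1979). On $n$-widths of periodic functions. *J. Analyse Math.*, 35, 209–235.

Proskurnikov, A.V., Runvik, H., and Medvedev, A. (2024). Cycles in impulsive Goodwin's oscillators of arbitrary order. *Automatica*, 159, 111379.

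Zhensykbaev, A.A. (1981). Monosplines of minimal norm and the best quadrature formulae. *Russian Math. Surveys*, 36(4), 121–180.

Zhusubaliyev, Z.T., Churilov, A., and Medvedev, A. (2012). Bifurcation phenomena in an impulsive model of non-basal testosterone regulation. *Chaos*, 22(1), 013121.
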